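# Complexity of Automaton Prediction from Data Which Looks Random to Finite Automata

Claude

*Autonomous unpublished manuscript*

Call data typical if no automaton with $n^c$ states can tell its input strings from uniformly random strings of the same length, to within $n^{-c}$. For $c\ge2$, typical data from an $n$-state automaton determines that automaton on all but a fraction $n^{-c}$ of those strings. It is shown that, unless $NP=RP$, there is no constant $c$ for which a polynomial time rule can use all such data to guess the output on a uniformly random string with probability $\frac12+n^{-c}$. The rule need not produce an automaton, and the form and size of its hypothesis are unrestricted. The hard data comes from sources for which exhaustive search attains any constant error with $O(n\log n)$ observations. Unless $UP\subseteq RP$, one source, independent of the unknown automaton, is already hard. The input strings in the data are not exactly uniform, so hardness of ordinary PAC learning is not claimed.

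*Contents.* 1. *Introduction.* Identification from given data; Hardness with restricted guesses; Hardness with unrestricted guesses. 2. *Summary of Results.* Prediction from typical data; Data-time tradeoff; What is not proved; Method. 3. *Terminology and Notation.* Automata and data; Typical sources and data; Prediction rules; Quadratic systems; Results used. 4. *Experiments Constructed from a Quadratic System.* Parameters; Points, lines and labels; Fillings; Rounds; The black box; The source. 5. *Theorem 1: Sparse Fillings Are Sums of Solutions.* 6. *Theorem 2: The Source Is Typical.* 7. *Theorem 3: Prediction from Typical Data Is NP-Hard.* 8. *Theorem 4: A Source Which Is Fixed in Advance.*

## 1. INTRODUCTION

*Identification from Given Data*

Gold (1978) proved that it is $NP$-complete to decide whether given data agrees with some automaton having $n$ states. He suspected that data must be traded against time. He also expected identification to be practical when the data comes from a "not very bizarre set of experiments."

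His theorem leaves two ways out. One may ask for less than a minimum automaton, perhaps only for a way of guessing the missing data. One may also assume that the experiments are well spread, unlike the contrived ones of a reduction. The objective of this paper is to show, assuming only $NP\ne RP$, that the problem stays hard when both are allowed at once. Here "well spread" means that finite automata much larger than the unknown one cannot distinguish the experiments from random ones.

*Hardness with Restricted Guesses*

Pitt and Warmuth (1993) showed that it is $NP$-hard to find an agreeing automaton whose size is within any polynomial of the minimum. Chalermsook, Laekhanukit and Nanongkai (2014) obtained the factor $N^{1-\epsilon}$ for data of size $N$. They deduced that automata cannot be PAC learned by automata unless $NP=RP$. Hirahara (2022) proved $NP$-hardness of approximating the shortest agreeing program; see also Hirahara and Nanashima (2026).

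Each of these results concerns the difficulty of producing a small object. None excludes a rule which keeps all of its data and predicts by some other means.

*Hardness with Unrestricted Guesses*

Kearns and Valiant (1994) excluded such rules under cryptographic assumptions. Daniely and Vardi (2021) did so for uniformly random experiments, assuming local pseudorandom generators. These are assumptions of average-case hardness, and they are not known to follow from $NP\neq RP$. Applebaum, Barak and Xiao (2008) found serious obstacles to replacing them by $NP$-hardness when the data and the test string have the same distribution.

In this paper the two distributions differ, but the difference is invisible to every automaton of polynomial size. I know of no earlier proof, from $NP\ne RP$, that prediction of automata is hard under such a condition.

## 2. SUMMARY OF RESULTS

*Prediction from Typical Data*

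Some condition on the data is needed before hardness of prediction means anything, since arbitrary data may say nothing about a random string. Typical data says almost everything. By Lemma 1, every automaton with at most $n^{c-1}$ states which agrees with it is correct on all but a fraction $n^{-c}$ of the strings of that length. So minimum automaton identification succeeds on typical data, and so would any sufficiently good approximation to it.

The principal result is Theorem 3. Unless $NP=RP$, no polynomial time rule can guarantee even the advantage $n^{-c}$ over a coin toss on such data. This holds for every constant $c$, however large a polynomial quantity of data is supplied.

*Data-Time Tradeoff*

Theorem 2 constructs the sources of experiments which are used. They look uniform, to within $2^{-n/2}$, to all automata with at most $2^{(\log n)^\kappa}$ states, for any chosen constant $\kappa\ge2$. On these sources:

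1. Exhaustive search attains error $\epsilon+2^{-n/2}$ on uniformly random strings from $O(n\log n/\epsilon)$ observations.
2. Unless $NP=RP$, no polynomial time rule attains an inverse polynomial advantage on all of them from polynomially many observations.

By contrast, prediction takes polynomial time if experiments can be requested (Angluin, 1987).

In Theorem 3 the source depends on the formula being reduced. Theorem 4 removes this dependence under the stronger worst-case assumption $UP\not\subseteq RP$.

*What Is Not Proved*

The sources can be distinguished from the uniform one by a general polynomial time algorithm. It remains open whether prediction from exactly uniform experiments is $NP$-hard.

The results also concern overhead which is polynomial in $n$. They do not contradict Gold's expectation of asymptotically linear time when one black box is held fixed and the data grows without bound.

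*Method*

A system of quadratic equations is converted to a linear space of "fillings." Each filling defines a bilinear function of the input string. The filling which comes from a solution is sparse, and its function is computed by a small automaton. Theorem 1 implies that a certain subspace contains no nonzero sparse filling.

The experiments are random strings on which the functions of that subspace vanish. On such a string the correct output can be found by linear algebra, without knowing a solution. A small automaton cannot detect that these functions vanish, because it cannot remember enough to compute any of them.

Several ingredients are borrowed. Tables with tied marginal sums appear in Arora *et al.* (1997). Dinur *et al.* (2003) use linear combinations of low-degree polynomials and the fact that they seldom collide at a point. Encoding along axis-parallel lines goes back to Babai, Fortnow and Lund (1991). Gap problems for the matrix relaxation of quadratic equations are studied by Guruswami, Ren and Tang (2026) and by Hair and Sahai (2026). The estimate in Lemma 2 is the inner product bound of Chor and Goldreich (1988), applied once per round. The new steps are the description of all sparse fillings and its use to generate experiments.

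## 3. TERMINOLOGY AND NOTATION

*Automata and Data*

Logarithms are to base 2. An *automaton* is a Mealy machine with an initial state and with input and output alphabets $\{0,1\}$. For an automaton $b$ and a non-null string $\bar u$, the last output produced on $\bar u$ is written $b(\bar u)$. The automata with at most $S$ states compute at most $(2S)^{2S}$ different functions.

*Data* $D$ is a finite set of pairs $(\bar u,y)$ with distinct input strings. An automaton $b$ *agrees* with $D$ if $b(\bar u)=y$ for every pair.

*Typical Sources and Data*

A *source* is a probability distribution $\mu$ on $\{0,1\}^\ell$. The uniform source is written $\upsilon$. The source $\mu$ is *$(S,\epsilon)$-typical* if

$$\left|\Pr_\mu[T(\bar u)=1]-\Pr_\upsilon[T(\bar u)=1]\right|\le\epsilon$$

for every automaton $T$ with at most $S$ states. Data is $(S,\epsilon)$-typical if its input strings have a common length and the uniform distribution on them is $(S,\epsilon)$-typical.

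The following observation is familiar from domain adaptation (Ben-David *et al.*, 2010).

**LEMMA 1.** *Let $\mu$ be $(nS,\epsilon)$-typical. If $b$ has at most $n$ states and $b'$ has at most $S$ states, then*

$$\Pr_\upsilon[b(\bar u)\ne b'(\bar u)]\le\Pr_\mu[b(\bar u)\ne b'(\bar u)]+\epsilon .$$

*Proof.* The product automaton, with the sum of the two outputs modulo 2 as its output, has at most $nS$ states. ∎

*Prediction Rules*

A *prediction rule* is a randomized algorithm $g$ which receives $n$, data $D$ with strings of length $\ell$, and a string $\bar u$ of that length. It returns one bit. Its *advantage* for $b$ and $D$ is

$$\Pr[g(n,D,\bar u)=b(\bar u)]-\tfrac12,$$

where $\bar u$ is uniform. Polynomial time means polynomial in $n$ and the total length of $D$ and $\bar u$. Any identification rule whose guess can be evaluated in polynomial time yields a prediction rule.

*Quadratic Systems*

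A *quadratic system* $Q$ in $v$ variables is a set of equations

$$\sum_{0\le i\le j\le v}\alpha_{ij}x_ix_j=0$$

over $\mathbb F_2$. A *solution* is a column vector $x=(x_0,\dots,x_v)$ with $x_0=1$ which satisfies them.

A Boolean circuit of AND and NOT gates gives such a system. Take a variable for each input and gate, an equation for each gate, and an equation setting the output to 1. The solutions correspond one-to-one to the accepted inputs.

A *marked system* is a pair $(Q,I)$ with $I\subseteq\{0,\dots,v\}$. It is *$R$-separated* if, for every nonempty set $\mathcal X$ of at most $R$ solutions, there is an $i\in I$ with $\sum_{x\in\mathcal X}x_i=1$. A system with exactly one solution is $R$-separated for $I=\{0\}$ and every $R$.

*Results Used*

*Isolation* (Valiant and Vazirani, 1986). There is a randomized polynomial time map from a formula $F$ to a formula $F'$ in the same variables, with two properties. Every assignment satisfying $F'$ satisfies $F$. If $F$ is satisfiable, then with at least inverse polynomial probability $F'$ has exactly one satisfying assignment.

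*List decoding* (Goldreich and Levin, 1989). Given $\gamma>0$ and access to a function $\{0,1\}^M\to\{0,1\}$, one can produce a list of vectors in randomized time polynomial in $M$ and $1/\gamma$. With probability at least $\frac12$, the list contains every vector whose linear form agrees with the function on at least a fraction $\frac12+\gamma$ of the arguments.

## 4. EXPERIMENTS CONSTRUCTED FROM A QUADRATIC SYSTEM

*Parameters*

Fix an integer $\kappa\ge2$. Implied constants may depend on $\kappa$. Let $(Q,I)$ be a marked system in $v$ variables. By adding variables which are constrained to be 0, we may assume that $v$ exceeds any given constant. Put

$$\lambda=\lceil\log v\rceil,\qquad R=\lambda^{\kappa+1},\qquad \Delta=\lceil\sqrt\lambda\,\rceil .$$

Let $k$ be the least integer with $\Delta^k\ge v$, and let $q$ be the least power of 2 with

$$q\ge 8k\Delta R^2. \tag{1}$$

Then $k=O(\lambda/\log\lambda)$ and $q=\lambda^{O(1)}$. Hence $q^k=v^{O(1)}$, and $q^\Delta\le v$ for large $v$.

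*Points, Lines and Labels*

A *point* is an element of $\mathbb F_q^k$. A *line* is a set of $q$ points obtained by fixing all coordinates but one. There are $kq^{k-1}$ lines.

A *label* of a line $L$ is a function $f:L\to\mathbb F_q$ given by a polynomial of degree less than $\Delta$ in the free coordinate. Each line has $q^\Delta$ labels. Two different labels agree at fewer than $\Delta$ points.

Choose distinct monomials $\pi_1,\dots,\pi_v$ in $k$ variables, with all exponents less than $\Delta$. For $a=(a_0,\dots,a_v)\in\mathbb F_2^{v+1}$ define

$$P_a=\sum_{i=1}^v a_i\pi_i .$$

The restriction of $P_a$ to any line is a label. If $(a_1,\dots,a_v)\ne0$, then $P_a$ is a nonzero polynomial of total degree less than $k\Delta$. By the Schwartz–Zippel bound it vanishes on at most a fraction $k\Delta/q\le\frac18$ of the points.

*Fillings*

A *filling* $z$ assigns to each line $L$ and label $f$ a symmetric matrix $A_{L,f}$ over $\mathbb F_2$, with rows and columns indexed by $0,\dots,v$. Three conditions are imposed.

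1. For each equation of $Q$, every matrix $A=A_{L,f}$ satisfies $\sum_{i\le j}\alpha_{ij}A_{ij}=0$.
2. Every column $a$ of $A_{L,f}$ satisfies $P_a(p)=a_0f(p)$ for all $p\in L$.
3. For each point $p$ and each $w\in\mathbb F_q$, the sum
$$A_{p,w}=\sum_{f:\,f(p)=w}A_{L,f}$$
is the same for all lines $L$ through $p$.

These are polynomially many homogeneous linear conditions over $\mathbb F_2$. So the fillings form a vector space $Z$, and a basis can be found in polynomial time.

The *total* of a filling is

$$M(z)=\sum_f A_{L,f}=\sum_w A_{p,w}\qquad(p\in L).$$

It does not depend on $L$ or $p$, because any two lines are joined by a chain of intersecting lines. Define

$$Z_0=\{z\in Z: M(z)_{0i}=0\text{ for all }i\in I\}.$$

A filling is *sparse* if every line has at most $R$ labels with a nonzero matrix.

A solution $x$ gives a filling $z_x$. On each line, assign $xx^{\mathsf T}$ to the restriction of $P_x$, and assign zero to the other labels. The three conditions are immediate, and $M(z_x)=xx^{\mathsf T}$.

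*Rounds*

A *round* is a bit string with one segment for each line, in a fixed order. The segment for $L$ first lists a $(v+1)\times(v+1)$ bit matrix $G_{L,f}$ for every label $f$. After all these matrices it lists one bit $h_{L,f}$ for every label $f$. Call the two kinds *matrix bits* and *switch bits*. The length of a round is

$$N=kq^{k-1}q^\Delta\big((v+1)^2+1\big).$$

Put $n=4N$ and $\ell=nN=n^2/4$. A string of length $\ell$ consists of $n$ rounds. We have $v\le n\le v^{O(1)}$, so for large $v$,

$$(\log n)^\kappa\le R-2. \tag{2}$$

For a filling $z$, the value of a round is

$$\sum_{L,f}\langle A_{L,f},G_{L,f}\rangle\,h_{L,f}\ \in\mathbb F_2,$$

where $\langle A,G\rangle=\sum_{i,j}A_{ij}G_{ij}$. Let $B_z(\bar u)$ be the sum of the values of the rounds of $\bar u$. It is linear in $z$. It is also linear in either kind of bit when the other kind is fixed.

*The Black Box*

For a solution $x$, let $b_x$ be the following automaton. Its state consists of the position within the round and two bits $\beta,\sigma$, initially 0.

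In the segment for $L$, let $f$ be the restriction of $P_x$. While reading $G_{L,f}$, the automaton accumulates $\langle xx^{\mathsf T},G_{L,f}\rangle$ in $\beta$. On reading $h_{L,f}$, it adds $\beta h_{L,f}$ to $\sigma$ and clears $\beta$. Other input bits only advance the position. The output at each step is the new value of $\sigma$.

Thus $b_x$ has $n$ states, and

$$b_x(\bar u)=B_{z_x}(\bar u)\qquad\text{for }|\bar u|=\ell. \tag{3}$$

*The Source*

The source $\mu$ first chooses all the matrix bits uniformly. The requirement

$$B_z(\bar u)=0\quad\text{for all }z\in Z_0 \tag{4}$$

is then a homogeneous linear system in the switch bits. The source chooses these uniformly among its solutions. This takes polynomial time and uses only $Q$ and $I$.

## 5. THEOREM 1. SPARSE FILLINGS ARE SUMS OF SOLUTIONS

The total of a nonzero filling could conceivably vanish, through cancellation among its matrices. The following theorem shows that a sparse filling cannot hide in this way.

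**THEOREM 1.** *Let $z$ be a nonzero sparse filling. There is a nonempty set $\mathcal X$ of at most $R$ solutions of $Q$ such that*

$$M(z)=\sum_{x\in\mathcal X}xx^{\mathsf T}.$$

**COROLLARY.** *If $(Q,I)$ is $R$-separated, then no nonzero element of $Z_0$ is sparse.*

*Proof.* The corollary follows because row 0 of the displayed sum is $\sum_{x\in\mathcal X}x^{\mathsf T}$.

For the theorem, let $\mathcal A(L)$ be the set of nonzero matrices $A_{L,f}$, and let $\mathcal A(p)$ be the set of nonzero matrices $A_{p,w}$. Each of these sets has at most $R$ elements.

Call $p\in L$ *good for* $L$ if the labels with nonzero matrices take distinct values at $p$. In that case $\mathcal A(p)=\mathcal A(L)$. At most $R^2\Delta/2$ points of $L$ are not good. By (1), their fraction is at most $\eta=1/(16k)$.

*Step 1. Most points have nonempty sets.* Since $z\ne0$, some line has a nonempty set, and so does any point which is good for it. Start at such a point, and replace its coordinates one at a time by independent uniform values.

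If the current point has a nonempty set, then so does every line through it, by condition 3. The next point therefore has a nonempty set with probability at least $1-\eta$. The final point is uniform. Hence $\mathcal A(p)\neq\emptyset$ for at least a fraction $(1-\eta)^k\ge\frac{15}{16}$ of the points.

*Step 2. Most points have the same set.* Let $p,p'$ be independent uniform points. Pass from $p$ to $p'$ by changing one coordinate at a time. Given the line on which a step takes place, both ends of that step are uniform on the line. So their sets differ with probability at most $2\eta$, and

$$\Pr[\mathcal A(p)\ne\mathcal A(p')]\le2k\eta=\tfrac18 .$$

By averaging over $p'$, there is a set $\mathcal A^*$ such that $\mathcal A(p)=\mathcal A^*$ for at least $\frac78$ of the points. Call these points *regular*. Step 1 shows that $\mathcal A^*$ is nonempty.

*Step 3. Each matrix in $\mathcal A^*$ comes from a solution.* Condition 2 and linearity give

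$$P_a(p)=a_0w\quad\text{for every }a\text{ in the column space of }A_{p,w}. \tag{5}$$

Let $A\in\mathcal A^*$. At each regular point, $A=A_{p,w}$ for some $w$. If a vector $a$ in the column space of $A$ has $a_0=0$, then (5) makes $P_a$ vanish at all regular points. This forces $a=0$.

The map $a\mapsto a_0$ is therefore injective on the column space. Since $A\ne0$, that space is $\{0,x\}$ for some $x$ with $x_0=1$. Since $A$ is symmetric, $A=xx^{\mathsf T}$. Condition 1 holds for sums of the matrices $A_{L,f}$, and hence for $A$. So $x$ is a solution.

*Step 4. The total.* Let $\mathcal X$ be the set of solutions obtained in Step 3, and let $p$ be regular. By (5), $A_{p,w}=xx^{\mathsf T}$ is possible only for $w=P_x(p)$. Each element of $\mathcal A^*$ therefore occurs exactly once in $M(z)=\sum_wA_{p,w}$. ∎

## 6. THEOREM 2. THE SOURCE IS TYPICAL

**THEOREM 2.** *Fix $\kappa\ge2$, and let $(Q,I)$ be an $R$-separated marked system with $v$ sufficiently large. The construction of Sect. 4 has the following properties.*

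*(a) The source $\mu$ is $(2^{(\log n)^\kappa},2^{-n/2})$-typical. No string has probability greater than $2^{n/4-\ell}$.*

*(b) For every solution $x$ and every $\bar u$ in the support of $\mu$, the output $b_x(\bar u)$ can be computed in polynomial time from $Q$, $I$, $\bar u$ and the marked bits $(x_i)_{i\in I}$.*

*(c) Suppose a randomized procedure guesses $b_x(\bar u)$ for uniform $\bar u$ with probability at least $\frac12+\gamma$, where $\gamma\ge2^{1-n}$. Then a list which contains $x$ with probability at least $\gamma/4$ can be produced in time polynomial in $n$, $1/\gamma$ and the running time of the procedure.*

The proof of (a) uses a correlation bound.

**LEMMA 2.** *If the filling $z$ is not sparse and the automaton $T$ has at most $2^{R-2}$ states, then*

$$\left|\mathbb E_\upsilon\,(-1)^{T(\bar u)+B_z(\bar u)}\right|\le2^{-n}.$$

*Proof.* Record the most recent output of $T$ in its state. There are then at most $2^{R-1}$ states, and $(-1)^{T(\bar u)}$ is a function $\psi_0$ of the final state.

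Write $\delta(s,\rho)$ for the state reached from $s$ by a round $\rho$, and $B_z(\rho)$ for the value of that round. For a real function $\psi$ on the states, define

$$(\Gamma\psi)(s)=\mathbb E_\rho\left[\psi(\delta(s,\rho))(-1)^{B_z(\rho)}\right],$$

with $\rho$ uniform. The rounds are independent, so the expectation in the lemma is $(\Gamma^n\psi_0)(s_0)$, where $s_0$ is the initial state. It suffices to show that $|\psi|\le1$ implies $|\Gamma\psi|\le\frac12$.

Choose a line $L$ whose labels with nonzero matrices are $f_1,\dots,f_r$, where $r\ge R+1$. Fix the starting state. Also fix every bit of the round except the matrices $G=(G_{L,f})_f$ and the switch bits $h=(h_{L,f_1},\dots,h_{L,f_r})$.

The value of the round is now a constant plus $\xi(G)\cdot h$, where

$$\xi_j(G)=\langle A_{L,f_j},G_{L,f_j}\rangle .$$

These are nonzero linear forms in disjoint sets of bits, so $\xi(G)$ is uniform on $\mathbb F_2^r$.

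Let $s(G)$ be the state just after the last matrix bit of $L$. All of $h$ is read later. If the state at that moment is $s$, then $\psi$ of the state at the end of the round is some function $\psi_s(h)$, bounded by 1. Put

$$\widehat\psi_s(\xi)=\mathbb E_h\left[\psi_s(h)(-1)^{\xi\cdot h}\right].$$

Up to sign, the conditional expectation is $\mathbb E_G\,\widehat\psi_{s(G)}(\xi(G))$. By Cauchy–Schwarz and Parseval's identity, its square is at most

$$\mathbb E_G\sum_s\widehat\psi_s(\xi(G))^2=2^{-r}\sum_s\sum_\xi\widehat\psi_s(\xi)^2\le2^{-r}2^{R-1}\le\tfrac14 .$$

Averaging over the fixed bits completes the proof. ∎

*Proof of Theorem 2*

(a) Let $d=\dim Z_0$. Then $d\le N=n/4$. Define

$$\nu(\bar u)=2^{-\ell}\sum_{z\in Z_0}(-1)^{B_z(\bar u)}.$$

Since $B_z$ is linear in $z$, this equals $2^{d-\ell}$ if $\bar u$ satisfies (4), and equals 0 otherwise.

Let $T$ have at most $2^{(\log n)^\kappa}$ states. By (2) and the corollary to Theorem 1, Lemma 2 applies to every nonzero $z\in Z_0$. With $\theta=2^{d-n}$ we obtain

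$$\Big|\sum_{\bar u}\nu(\bar u)(-1)^{T(\bar u)}-\mathbb E_\upsilon(-1)^{T(\bar u)}\Big|\le\theta. \tag{6}$$

Taking $T$ to have constant output 0 shows that $\nu$ has total mass at most $1+\theta$.

Now let $\bar u$ satisfy (4), and let $d'\le d$ be the rank of the linear system determined by its matrix bits. Then $\mu(\bar u)=2^{d'-\ell}\le\nu(\bar u)$. This proves the bound on single strings. It also shows that $\nu-\mu$ is nonnegative, with total mass at most $\theta$.

Together with (6), this gives

$$\left|\mathbb E_\mu(-1)^{T(\bar u)}-\mathbb E_\upsilon(-1)^{T(\bar u)}\right|\le2\theta .$$

The two probabilities of output 1 therefore differ by at most $\theta\le2^{-n/2}$.

(b) By Gaussian elimination, find a filling $z'$ with $M(z')_{0i}=x_i$ for all $i\in I$. One exists, since $z_x$ is such a filling. Then $z_x-z'\in Z_0$, so (3) and (4) give $b_x(\bar u)=B_{z'}(\bar u)$.

(c) Choose at random, and then fix, the switch bits and the coins of the procedure. The conditional advantage over the matrix bits has mean at least $\gamma$ and never exceeds $\frac12$. It is therefore at least $\gamma/2$ with probability at least $\gamma$.

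With the switch bits fixed, $b_x$ is a linear form in the matrix bits. Each block of its coefficient vector is either 0 or $xx^{\mathsf T}$. The vector is zero with probability at most $2^{-n}\le\gamma/2$, since each round contains a switch bit which makes it nonzero when set to 1.

So with probability at least $\gamma/2$, the vector is nonzero and the procedure has advantage at least $\gamma/2$ for it. List decoding then finds it with probability at least $\frac12$. Output row 0 of every block of every vector found. Row 0 of $xx^{\mathsf T}$ is $x^{\mathsf T}$. ∎

*Exhaustive Search Succeeds*

**COROLLARY.** *Let $\mu$ be as in Theorem 2, and let $b$ be any automaton with at most $n$ states. Observe $b$ on $\lceil(2n\ln(2n)+3)/\epsilon\rceil$ independent draws from $\mu$. With probability at least $0.95$, every minimum automaton agreeing with the data differs from $b$ on at most a fraction $\epsilon+2^{-n/2}$ of all strings of length $\ell$.*

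*Proof.* This is the counting argument of Blumer *et al.* (1987). After $m$ draws, the probability that some automaton with at most $n$ states agrees with the data but has error above $\epsilon$ under $\mu$ is at most $(2n)^{2n}e^{-\epsilon m}\le e^{-3}$. Since $n^2\le2^{(\log n)^\kappa}$, Lemma 1 transfers the error bound to $\upsilon$. ∎

## 7. THEOREM 3. PREDICTION FROM TYPICAL DATA IS NP-HARD

**THEOREM 3.** *Let $c$ be a positive integer. Unless $NP=RP$, no polynomial time prediction rule has advantage at least $n^{-c}$ for all sufficiently large $n$ and all $b,D$ such that*

1. *$b$ has at most $n$ states and agrees with $D$;*
2. *$D$ is $(n^c,n^{-c})$-typical;*
3. *$D$ contains at least $n^c$ observations, whose common length is at most $n^2$.*

**COROLLARY.** *Let $c\ge2$. Unless $NP=RP$, no polynomial time algorithm finds, for all such data, an agreeing automaton with at most $n^{c-1}$ states.*

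*Proof.* For the corollary, Lemma 1 shows that such an automaton has advantage at least $\frac12-n^{-c}\ge n^{-c}$ when $n\ge2$.

Suppose that a rule $g$ as in the theorem exists. It will be used to decide satisfiability.

Given a formula $F$, apply isolation and convert the result to a quadratic system $Q$. Take $I=\{0\}$ and $\kappa=2$, and pad $Q$ so that $n$ is large in terms of $c$ and $g$. Find a filling $z'$ with $M(z')_{00}=1$, and reject if there is none.

Draw $m=n^{3c+1}$ strings from $\mu$, and give each string $\bar u$ the output $B_{z'}(\bar u)$. Call the resulting data $D$. Apply the algorithm of Theorem 2(c) to $g(n,D,\cdot)$ with $\gamma=n^{-c}$. Accept if its list contains a solution of $Q$.

This takes polynomial time and never accepts an unsatisfiable formula.

Now let $F$ be satisfiable. With inverse polynomial probability, $Q$ has exactly one solution $x$. Condition on this event. Then $(Q,I)$ is $R$-separated, and $b_x$ agrees with $D$ by the proof of Theorem 2(b).

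Two of the draws coincide with probability at most $m^22^{n/4-\ell}$. For one automaton $T$, Hoeffding's inequality shows that its frequency of output 1 on the draws deviates from its probability under $\mu$ by more than $n^{-c}/2$ with probability at most

$$2\exp(-n^{c+1}/2).$$

The automata with at most $n^c$ states compute only $\exp(O(n^c\log n))$ functions. For large $n$ we also have $n^c\le2^{(\log n)^2}$ and $2^{-n/2}\le n^{-c}/2$. A union bound and Theorem 2(a) therefore show that, with probability at least $\frac12$, the draws are distinct and $D$ is $(n^c,n^{-c})$-typical.

In that case $b_x$ and $D$ satisfy all three conditions, so $g$ has advantage at least $n^{-c}$. By Theorem 2(c), the list contains $x$ with probability at least $n^{-c}/4$.

Thus a satisfiable formula is accepted with inverse polynomial probability. Repetition puts satisfiability in $RP$. ∎

*Prefix-Complete Data*

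Theorem 3 remains true if the rule is also told the outputs on all prefixes of the strings in $D$. Modify $b_x$ so that it counts positions modulo $\ell$ and outputs 0 except at position $\ell$. It then has $4\ell=n^2$ states, and every additional output is known to be 0. Carry out the proof with $2c$ in place of $c$, giving the rule $n^2$ as its bound on the number of states.

*Quantity of Data*

The same reduction applies to a polynomial time rule which attains an inverse polynomial advantage from $m(n)$ draws from each source of Theorem 2. It decides satisfiability in randomized time polynomial in $n$ and $m(n)$, where $n$ is polynomial in the size of the formula. This gives item 2 of the tradeoff in Sect. 2. The argument is unchanged if the rule is also given a description of the source.

## 8. THEOREM 4. A SOURCE WHICH IS FIXED IN ADVANCE

A language is in $UP$ if it has a polynomial time verifier, with witnesses of polynomial length, for which every input has at most one witness. For such a language the experiments can be chosen before the instance, and hence before the black box.

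**THEOREM 4.** *Let $\Lambda\in UP$ and $\kappa\ge2$. There are sources $\mu_s$, samplable in time polynomial in $s$, and integers $n=n_s$ with $s\le n\le s^{O(1)}$, which have the following properties.*

*(a) For large $s$, the source $\mu_s$ is $(2^{(\log n)^\kappa},2^{-n/2})$-typical.*

*(b) Unless $\Lambda\in RP$, there is no constant $c$ and polynomial time prediction rule whose advantage, averaged over $n^c$ draws from $\mu_s$, is at least $n^{-c}$ for all large $s$ and all automata with at most $n$ states.*

*Proof.* Regard an input $e$ of length $s$ as an element of $\mathbb F_{2^s}$. A representation of this field can be constructed in deterministic polynomial time (Shoup, 1990). Pad the witnesses so that their length depends only on $s$.

Take a polynomial size circuit which receives $e$ and a proposed witness, verifies the witness, and also computes the bits of

$$(1,e,e^2,\dots,e^{s-1}). \tag{7}$$

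Let $Q_s$ be its quadratic system, with acceptance required. Let $I_s$ consist of the variables carrying the bits of (7). Both $e$ and the witness are variables, so $(Q_s,I_s)$ depends only on $s$. Let $\mu_s$ and $n_s$ be the source and the number of states constructed from it.

Each input has at most one witness, so distinct solutions of $Q_s$ have distinct values of $e$. The vectors (7) for at most $s$ distinct values are linearly independent over $\mathbb F_{2^s}$, by the Vandermonde determinant. In particular, a nonempty sum of them is nonzero. Since $R=O((\log s)^{\kappa+1})$, we have $R\le s$ for large $s$. Therefore $(Q_s,I_s)$ is $R$-separated, and (a) follows from Theorem 2(a).

For (b), suppose that such a rule exists, and let $e$ be an input of length $s$. Compute (7). Find a filling whose total has these marked entries in row 0, and reject if there is none.

If $e\in\Lambda$, let $x$ be the corresponding solution. By Theorem 2(b), the filling supplies the outputs of $b_x$ on draws from $\mu_s$. Drawing the data and then running the rule is thus a randomized procedure with advantage at least $n^{-c}$ for $b_x$. By Theorem 2(c), a list containing $x$ is obtained with probability at least $n^{-c}/4$.

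Accept only if the list supplies a valid witness for $e$. No input outside $\Lambda$ is accepted, so repetition gives $\Lambda\in RP$. ∎
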